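# Group Consensus of Nonidentical Linear Agents under Nonnegative Directed Graphs: When Do Cluster Spanning Trees Suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under the inter-cluster common influence condition, cluster spanning trees decide whether identical linear agents can reach group consensus. This paper considers stabilizable agents whose models have a common order but differ between clusters. Each agent measures only one weighted sum of relative states, and agents in a cluster use the same linear controller. For a given quotient graph and given spectral abscissas of the clusters, cluster spanning trees guarantee the existence of constant gains if and only if every cycle of the quotient graph contains a Hurwitz cluster. They guarantee the existence of time-invariant dynamic controllers if and only if every cycle contains a cluster that is not exponentially unstable. With a common clock, a periodic gain computed from the agent models alone succeeds on every graph with common influence and cluster spanning trees, once the coupling is strong enough. Finally, the exact limit of time-invariant controllers is found for a family of eight-agent networks. It is a ratio of elliptic integrals, so no semialgebraic test can decide their existence in general.

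**Index Terms**—Group consensus; nonidentical linear systems; cluster spanning trees; quotient graph; periodic feedback

## I. Introduction

In group consensus, a multi-agent system (MAS) is divided into clusters, and agreement is required within each cluster. Giving the clusters different dynamics is a standard way of keeping them apart [2], since strong coupling merges clusters of identical agents [1]. A basic question is therefore which graphs allow group consensus of nonidentical agents.

For nonnegative graphs, the usual framework is the inter-cluster common influence condition. Within it, cluster spanning trees were used for single integrators in [3], [4]. Liu and Wong [1] proved that they are necessary and sufficient for identical linear agents with non-Hurwitz dynamics on general digraphs, and that a constant gain is then enough. In [1, Remark 3] the result is expected to extend to heterogeneous agents, provided that suitable controllers can be designed. Existing results for nonidentical agents use further structure. Lu, Liu and Chen [2] treat bidirected graphs and assume that one common inner coupling matrix dominates the dynamics of every cluster. Liu, Wong and Cheng [5] use dynamic couplings with auxiliary variables and a spanning tree inside each cluster. Mao *et al.* [6] give sufficient phase conditions for global synchronization of agents with common persistent modes. Acyclic quotient graphs are known to simplify group consensus [7], and limitations of output feedback for identical agents appear in [8], [9]. To our knowledge, it has remained open whether the controllers anticipated in [1] exist when only relative states are measured.

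The answer given here draws on classical ideas from robust control. Tools from complex function theory, including the hyperbolic metric, were applied to robust stabilization in [10]. Blondel and Gevers [11] showed by complex analysis that simultaneous stabilizability of three plants is rationally undecidable. Periodic feedback is known to remove obstructions in decentralized control [12] and in simultaneous stabilization [13]. The difficulty in group consensus is that all agents of a cluster share one controller, while the errors of different clusters drive one another through the graph.

Under common influence, and for the linear protocols defined in Section II, this paper presents the following main results. a) For constant gains and for time-invariant dynamic controllers, we determine exactly the quotient graphs and spectral abscissas for which cluster spanning trees always suffice (Theorem 1). The two answers differ. Constant gains can fail for double integrators. Controllers of every order can fail for any exponentially unstable spectra of order at least two placed on a cycle. b) A periodic gain that does not depend on the graph restores the criterion of [1] for all stabilizable agents, under sufficiently strong coupling (Theorem 2). c) For a family of two-cluster networks, the exact solvability threshold of time-invariant controllers is computed and shown not to be semialgebraic (Theorem 3).

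*Notation*: $\mathbf 1$ is a vector of ones, $\otimes$ is the Kronecker product, and $blkdg$ denotes a block diagonal matrix. $\mathbb C_+$ and $\bar{\mathbb C}_+$ are the open and closed right half-planes. $RH_\infty$ is the set of proper real rational matrices without poles in $\bar{\mathbb C}_+$. For $M$ of full column rank, $M^+=(M^*M)^{-1}M^*$.

## II. Problem Statement

Consider $L$ agents partitioned into clusters $\mathcal C_1,\dots,\mathcal C_N$ of sizes $l_1,\dots,l_N$, with dynamics

$$\dot x_l=A_ix_l+B_iu_l,\qquad l\in\mathcal C_i. \tag{1}$$

Here $x_l\in\mathbb R^n$, each $(A_i,B_i)$ is stabilizable, and $B_i\in\mathbb R^{n\times m_i}$ has full column rank $m_i\ge1$. Let $p_i$ be the characteristic polynomial of $A_i$. Let $a_i$ be its spectral abscissa, i.e., the largest real part of its eigenvalues.

### A. The Group Consensus Problem

As in [1], agent $l$ measures only

$$z_l=\sum_k w_{lk}(x_k-x_l), \tag{2}$$

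where $w_{lk}\ge0$ is the given weight of the link from $k$ to $l$. Three classes of protocols are considered, for $l\in\mathcal C_i$:

- *Static*: $u_l=K_iz_l$, with a constant matrix $K_i$.
- *Dynamic*: $u_l=K_i(s)z_l$, with a linear time-invariant controller of any finite order. This class contains the static one.
- *Periodic*: $u_l=\delta K_i(t)z_l$, with a coupling strength $\delta>0$ and piecewise constant gains of a common period.

**Definition 1.** A protocol achieves *group consensus* if $x_l(t)-x_k(t)\to0$ for all $l,k$ in the same cluster and all initial states of the agents and controllers.

As in [1], the states of different clusters are not required to differ.

### B. Graphs and Assumptions

Let $\mathcal G$ be the digraph with weights $w_{lk}$. Partition its Laplacian as $\mathcal L=[L_{ij}]$ according to the clusters. The graph *contains cluster spanning trees* if, for each cluster, some node of $\mathcal G$ reaches all nodes of that cluster by directed paths. The common influence condition below is assumed throughout.

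**Assumption 1.** For $i\ne j$, the sum $\alpha_{ij}=\sum_{k\in\mathcal C_j}w_{lk}$ is the same for all $l\in\mathcal C_i$.

The *quotient graph* $\mathbb G$ has nodes $1,\dots,N$, no self-loops, and an edge of weight $\alpha_{ij}$ from $j$ to $i$ whenever $\alpha_{ij}>0$. Put $\beta_i=\sum_{j\neq i}\alpha_{ij}$. All cycles in this paper are directed.

**Definition 2.** Fix a weighted quotient graph $\mathbb G$ and $a=(a_1,\dots,a_N)\in\mathbb R^N$. A class of protocols is *adequate* for $(\mathbb G,a)$ if it contains a protocol achieving group consensus whenever

1. $\mathcal G$ satisfies Assumption 1, has quotient $\mathbb G$, and contains cluster spanning trees, and
2. the agents (1), of any order $n$, have spectral abscissas $a_1,\dots,a_N$.

The protocol may depend on $\mathcal G$ and on the agent models.

## III. Achieving Group Consensus by Time-Invariant Protocols

### A. Error Dynamics

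Choose $E_i\in\mathbb R^{(l_i-1)\times l_i}$ of full row rank with $E_i\mathbf 1=0$, and let $E=blkdg\{E_i\}$. By Assumption 1, there is a unique matrix $\hat{\mathcal L}=[\hat L_{ij}]$ with $E\mathcal L=\hat{\mathcal L}E$. Up to a block diagonal similarity, it is the reduced Laplacian of [1]. For $i\neq j$, $\alpha_{ij}=0$ implies $\hat L_{ij}=0$.

The error $e=(E\otimes I_n)x$ satisfies

$$\dot e=\mathbf Ae+\mathbf B\tilde u,\qquad \tilde z=-(\hat{\mathcal L}\otimes I_n)e, \tag{3}$$

where $\mathbf A=blkdg\{I_{l_i-1}\otimes A_i\}$ and $\mathbf B=blkdg\{I_{l_i-1}\otimes B_i\}$. The input $\tilde u$ is generated from $\tilde z$ by $l_i-1$ copies of the $i$th controller, $i=1,\dots,N$. Group consensus means that $e\to0$.

**Lemma 1.** If a dynamic protocol achieves group consensus, so do minimal realizations of its controllers. With minimal realizations, group consensus holds if and only if the closed loop of (3) is Hurwitz.

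*Proof:* Every agent trajectory produced by the minimal realizations is also produced by the original ones. This gives the first claim. A Hurwitz closed loop clearly gives group consensus.

Conversely, suppose group consensus holds, and let $(e,\xi)$ be a closed-loop eigenvector with eigenvalue in $\bar{\mathbb C}_+$, where $\xi$ is the controller part. Then $e=0$, so $\tilde z=0$ and $\mathbf B\tilde u=0$. Hence $\tilde u=0$, and observability of the controllers gives $\xi=0$, a contradiction. ∎

The next lemma is proved in the Appendix. It extends the weighted projection argument of [2] to general digraphs.

**Lemma 2.** If $\mathcal G$ contains cluster spanning trees, there is $P=blkdg\{P_1,\dots,P_N\}>0$, partitioned like $\hat{\mathcal L}$, with $P\hat{\mathcal L}+\hat{\mathcal L}^TP>0$. In particular, $\hat{\mathcal L}$ and each $\hat L_{ii}$ have all eigenvalues in $\mathbb C_+$.

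### B. Sufficient Conditions

The first condition follows by applying the Riccati design of [1] to one cluster at a time.

**Proposition 1.** Suppose $\mathcal G$ contains cluster spanning trees and every cycle of $\mathbb G$ contains a node $i$ with $a_i<0$. Then a static protocol achieves group consensus.

*Proof:* Set $K_i=0$ if $a_i<0$. Otherwise set $K_i=\delta B_i^TQ_i$, where $Q_i>0$ solves $Q_iA_i+A_i^TQ_i-Q_iB_iB_i^TQ_i=-I$.

The clusters with $a_i\ge 0$ induce an acyclic subgraph of $\mathbb G$. List them in topological order after the other clusters. The closed loop of (3) is then block triangular, with diagonal blocks $I\otimes A_i-\hat L_{ii}\otimes B_iK_i$. The Riccati equation shows that $A_i-\delta\mu B_iB_i^TQ_i$ is Hurwitz whenever $2\delta\,\mathrm{Re}\,\mu\ge1$. By Lemma 2, all diagonal blocks are Hurwitz for large $\delta$. ∎

Dynamic controllers can also handle cycles that pass through a cluster with $a_i=0$.

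**Proposition 2.** Suppose $\mathcal G$ contains cluster spanning trees and every cycle of $\mathbb G$ contains a node $i$ with $a_i\le0$. Then a dynamic protocol achieves group consensus.

*Proof:* The set $U=\{i:a_i>0\}$ induces an acyclic subgraph of $\mathbb G$. Let $\Omega$ be the finite set of imaginary-axis eigenvalues of the matrices $A_i$, $i\notin U$.

*Step 1: Form of the controllers.* Choose $F_i$ such that $\bar A_i=A_i-B_iF_i$ is Hurwitz, and put

$$V_i=(s+1)(sI-\bar A_i)^{-1}B_i,\qquad D_i=I-F_i(sI-\bar A_i)^{-1}B_i .$$

Both belong to $RH_\infty$, and

$$(sI-A_i)^{-1}B_i=\frac{V_iD_i^{-1}}{s+1},\qquad D_i^{-1}=I+F_i(sI-A_i)^{-1}B_i .$$

The matrix $Y_i^0=B_i^+(sI-\bar A_i)/(s+1)\in RH_\infty$ is a left inverse of $V_i$. By Lagrange interpolation of conjugate-symmetric data, there is $\Theta_i\in RH_\infty$ with $\Theta_i(s_0)=V_i(s_0)^+$ for all $s_0\in\Omega$. Then $Y_i=Y_i^0+\Theta_i(I-V_iY_i^0)\in RH_\infty$ satisfies

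$$Y_iV_i=I,\qquad Y_i(s_0)=V_i(s_0)^+\quad(s_0\in\Omega).$$

We will choose real rational scalar functions $\varepsilon_i$ such that

$$Z_i:=\frac{\varepsilon_iD_i^{-1}}{s+1}\in RH_\infty,\qquad Z_i(\infty)\text{ is invertible}. \tag{4}$$

The controllers are minimal realizations of $K_i=Z_i^{-1}Y_i$. Define

$$\Delta=blkdg\{\varepsilon_iI\},\qquad H=[\hat L_{ij}\otimes Y_iV_j]\in RH_\infty .$$

For these factorizations of plant and controller, the return difference of (3) is $(\Delta+H)/(s+1)$, which is invertible at infinity.

Suppose that $\Delta+H$ is nonsingular on $\bar{\mathbb C}_+$. Then the return difference is invertible in $RH_\infty$, so the factorizations are coprime and the loop is internally stable. The realization (3) is stabilizable, and it is detectable because $\hat{\mathcal L}$ is invertible. Hence the closed loop is Hurwitz [14, Ch. 5]. It remains to make $\Delta+H$ nonsingular.

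*Step 2: A condition for nonsingularity.* For $s_0\in\Omega$, let $\mathbf V=blkdg\{I\otimes V_i(s_0)\}$ and $\mathbf P=blkdg\{P_i\otimes V_i(s_0)^*V_i(s_0)\}>0$. Then

$$\mathbf PH(s_0)=\mathbf V^*(P\hat{\mathcal L}\otimes I_n)\mathbf V .$$

Its Hermitian part is positive definite by Lemma 2, since $\mathbf V$ is injective. Thus there are $\gamma>0$ and a neighborhood of each $s_0$ on which $\mathrm{Re}\,y^*\mathbf PH(s)y\ge2\gamma\,y^*\mathbf Py$ for all $y$. Let $\mathcal N$ be the union of these neighborhoods. Decrease $\gamma$ so that all eigenvalues of all $\hat L_{ii}$ have real part at least $2\gamma$. We require

$$\mathrm{Re}\,\varepsilon_i(s)\ge-\gamma\qquad\text{for all } i \text{ and all } s\in\bar{\mathbb C}_+ . \tag{5}$$

On $\mathcal N\cap\bar{\mathbb C}_+$ this gives $\mathrm{Re}\,y^*\mathbf P(\Delta+H)y\ge\gamma\,y^*\mathbf Py$, so $\Delta+H$ is nonsingular there.

Next consider the principal submatrix of $\Delta+H$ indexed by $U$. It is block triangular, with diagonal blocks $(\varepsilon_iI+\hat L_{ii})\otimes I$ and bounded off-diagonal blocks. Under (5), its inverse is bounded on $\bar{\mathbb C}_+$ by a constant independent of the $\varepsilon_i$. Its Schur complement therefore differs from $blkdg\{\varepsilon_iI:i\notin U\}$ by a matrix with such a bound as well. Consequently there is a constant $R$ such that $\Delta+H$ is nonsingular on all of $\bar{\mathbb C}_+$, provided that (5) holds and

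$$|\varepsilon_i(s)|\ge R\qquad\text{for all } i\notin U \text{ and all } s\in\bar{\mathbb C}_+\setminus\mathcal N. \tag{6}$$

*Step 3: Choice of the scalar functions.* For $i\in U$, take $\varepsilon_i=\eta\,p_i(s)/(s+1)^{n-1}$. Then (4) holds. Since $p_i(s)/(s+1)^{n-1}-s$ is bounded on $\bar{\mathbb C}_+$, (5) holds for small $\eta>0$.

For $i\notin U$, put

$$r=\sum_{s_0\in\Omega}\frac1{s-s_0},\qquad \psi=\Big(r+\frac1{s+1}\Big)^{-1},\qquad h=\frac1{1+\eta r},$$

and take $\varepsilon_i=C\psi h^n$. We have $\mathrm{Re}\,r\ge0$ on $\bar{\mathbb C}_+\setminus\Omega$. Hence $\psi$ and $h$ have no poles in $\bar{\mathbb C}_+$, they vanish on $\Omega$, and $\mathrm{Re}\,\psi\ge0$ and $|h|\le1$ there. Moreover $\psi\sim s/(|\Omega|+1)$ at infinity. The poles of $D_i^{-1}$ in $\bar{\mathbb C}_+$ lie in $\Omega$ and have order at most $n$, so (4) holds.

Since $1/\psi$ is bounded on $\bar{\mathbb C}_+\setminus\mathcal N$, we can fix $C>0$ with $|C\psi|\ge R+\gamma$ on that set. Finally,

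$$|\varepsilon_i-C\psi|\le Cn|\psi|\,|h-1|\le Cn\eta\,|\psi r| ,$$

and $\psi r\in RH_\infty$. For small $\eta$ the right side is at most $\gamma$ on $\bar{\mathbb C}_+$. This gives (5) and (6). ∎

### C. Obstructions on Cycles

We now show that neither hypothesis can be weakened. Fix a cycle of $\mathbb G$ of length $q\ge2$. Label its nodes $1,\dots,q$ so that $\alpha_{i,i+1}>0$, with indices taken modulo $q$. Put $\bar\alpha=\prod_{i=1}^q\alpha_{i,i+1}$.

We first construct graphs with quotient $\mathbb G$ and $\nu+1$ agents in each cluster. Take

$$\mu_1\ge\dots\ge\mu_\nu=1,\qquad |\theta_k|\le\frac1{\nu+1}\quad(k=1,\dots,\nu).$$

Let $h_k=(1,\dots,1,-k,0,\dots,0)^T/\sqrt{k(k+1)}\in\mathbb R^{\nu+1}$, with $k$ leading ones. These vectors form an orthonormal basis of $\mathbf 1^\perp$. Define

$$\Lambda=\sum_k\mu_kh_kh_k^T,\qquad J=\frac{\mathbf 1\mathbf 1^T}{\nu+1},\qquad W=J+\sum_k\theta_kh_kh_k^T .$$

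The sum $\sum_{j\le k}h_jh_j^T$ is the Laplacian of a complete graph on the first $k+1$ nodes. As the $\mu_k$ are nonincreasing, $\Lambda$ is the Laplacian of a complete graph with positive weights. The matrix $W$ is nonnegative with unit row sums, because $\|W-J\|\le1/(\nu+1)$.

Set $L_{ii}=\beta_iI+\Lambda$ for all $i$. Set $L_{i,i+1}=-\alpha_{i,i+1}W$ on the cycle, and $L_{ij}=-\alpha_{ij}J$ for all other $i\ne j$. The resulting graph satisfies Assumption 1 and has quotient $\mathbb G$. Each cluster is complete, so it contains cluster spanning trees.

Next choose the agents on the cycle. Given a monic real polynomial $p_i$ of degree $n$ and an invertible matrix $T_i$, conjugating a companion pair by $T_i$ gives a controllable single-input pair with

$$(sI-A_i)^{-1}B_i=\frac{T_iv(s)}{p_i(s)},\qquad v(s)=(1,s,\dots,s^{n-1})^T .$$

We always take $T_1=T$ and $T_2=\dots=T_q=I$. Agents off the cycle are arbitrary.

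Write $K_i=\kappa_i/d_i$, where $d_i$ is the characteristic polynomial of a minimal realization and $\kappa_i$ is a polynomial row. Put $f_{ij}=\kappa_iT_jv$. Use $h_1^T,\dots,h_\nu^T$ as the rows of every $E_i$. For each $k$, the $k$th error components of the clusters on the cycle then form a closed subsystem. Expanding a cyclic determinant gives its monic characteristic polynomial

$$\chi_k=\prod_{i=1}^q\big(d_ip_i+(\beta_i+\mu_k)f_{ii}\big)-\theta_k^q\,\bar\alpha\prod_{i=1}^qf_{i,i+1}. \tag{7}$$

By Lemma 1, group consensus requires every $\chi_k$ to be Hurwitz. Write $\bar\beta_i=\beta_i+1$.

**Proposition 3.** Suppose $a_i\ge0$ for $i=1,\dots,q$. There are a graph as above with three agents per cluster, and controllable second-order agents with $p_i=s(s-a_i)$ on the cycle, for which no static protocol achieves group consensus.

*Proof:* Take $\mu_1=\mu_2=1$, $\theta_1=0$, $\theta_2=1/3$, and

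$$T=T^{-1}=\begin{bmatrix}R&1-R^2\\1&-R\end{bmatrix},$$

where $R>0$ satisfies $3^{-q}\bar\alpha R^2>\prod_{i=1}^q\bar\beta_i$. Write $K_i=(b_i,c_i)T_i^{-1}$. Then

$$\chi_1=\prod_{i=1}^q\big(s^2+(\bar\beta_ic_i-a_i)s+\bar\beta_ib_i\big),$$

so group consensus requires $b_i>0$ and $c_i>0$.

We have $f_{i,i+1}(0)=Rb_i+c_i>Rb_i$ for $i\in\{1,q\}$, and $f_{i,i+1}(0)=b_i$ for the other $i$. Therefore

$$\chi_2(0)<\Big(\prod_{i=1}^q\bar\beta_i-3^{-q}\bar\alpha R^2\Big)\prod_{i=1}^qb_i<0 .$$

Thus $\chi_2$ has a positive real root. ∎

For dynamic protocols we need a bound that is independent of the controller order. It is provided by the following form of the theorems of Schottky and Montel [15, Ch. XII].

**Lemma 3.** Fix two distinct complex numbers, a compact set $\mathcal Q\subset\mathbb C_+$, and a bound $r>0$. There is $C\ge1$ with the following property. If $g$ is holomorphic on $\mathbb C_+$, omits the two numbers, and satisfies $|g|\le r$ at some point of $\mathcal Q$, then $|g|\le C$ and $|g'|\le C$ on $\mathcal Q$.

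**Proposition 4.** Let $n\ge2$, and let $p_1,\dots,p_q$ be any monic real polynomials of degree $n$, each having a root in $\mathbb C_+$. There are a graph as above with six agents per cluster, and controllable agents with these characteristic polynomials on the cycle, for which no dynamic protocol achieves group consensus.

*Proof:* Take

$$(\mu_k)=(1+\Gamma,\,2,\,1,\,1,\,1),\qquad(\theta_k)=\big(0,\,0,\,0,\,\tfrac16,\,\tfrac1{12}\big),$$

with $\Gamma\ge2$. For $\eta\in(0,1)$, the vectors $v(1)$ and $v(1+\eta)$ are independent. Hence there is an invertible $T$ with

$$Tv(1)=v(1),\qquad Tv(1+\eta)=-v(1+\eta). \tag{8}$$

The numbers $\Gamma$ and $\eta$ will be fixed independently of the protocol. Suppose that all $\chi_k$ are Hurwitz, and put $X_i=d_ip_i+\bar\beta_if_{ii}$.

By (7) for $k=1,2,3$, the polynomials $X_i+\Gamma f_{ii}$, $X_i+f_{ii}$ and $X_i$ have no zeros in $\mathbb C_+$. So $t_i=f_{ii}/X_i$ is holomorphic there and omits $-1/\Gamma$ and $-1$. At a root $s_i\in\mathbb C_+$ of $p_i$, we have $t_i(s_i)=1/\bar\beta_i$. Consequently

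$$g_i=\frac{t_i+1}{t_i+1/\Gamma}$$

is holomorphic on $\mathbb C_+$, omits $0$ and $1$, and satisfies $|g_i(s_i)|\le1+\bar\beta_i$.

Lemma 3 gives $|g_i|\le C$ on $[1,2]$, where $C\ge1$ depends only on the $s_i$ and $\bar\beta_i$. Fix $\Gamma=2C$. On $[1,2]$ we get $1-|t_i|\le C|t_i|+1/2$, that is,

$$|t_i|\ge c:=\frac1{2(1+C)}. \tag{9}$$

By (7) for $k=4,5$, the holomorphic function

$$\varphi=\bar\alpha\prod_{i=1}^q\frac{f_{i,i+1}}{X_i}$$

omits $6^q$ and $12^q$ on $\mathbb C_+$. By (8), $f_{i,i+1}(1)=f_{ii}(1)$ for all $i$. Thus $|\varphi(1)|\ge\bar\alpha c^q$.

Equation (8) also gives $f_{q1}(1+\eta)=-f_{qq}(1+\eta)$. By (9), the real polynomial $f_{qq}$ has constant sign on $[1,2]$. Hence $f_{q1}$ changes sign on $[1,1+\eta]$, and $\varphi$ has a zero in that interval.

Lemma 3 now gives $|\varphi'|\le C'$ on $[1,2]$, where $C'$ depends only on $q$. It follows that $\bar\alpha c^q\le C'\eta$. Choosing $\eta<\min\{1,\bar\alpha c^q/C'\}$ yields a contradiction. ∎

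### D. Necessary and Sufficient Conditions

Define

$$a^\star=\max_{\text{cycles of }\mathbb G}\ \ \min_{i\text{ on the cycle}}a_i ,$$

with $a^\star=-\infty$ if $\mathbb G$ is acyclic. We can now state the first main result.

**Theorem 1.** For every weighted quotient graph $\mathbb G$ and every $a\in\mathbb R^N$:

(a) static protocols are adequate for $(\mathbb G,a)$ if and only if $a^\star<0$;

(b) dynamic protocols are adequate for $(\mathbb G,a)$ if and only if $a^\star\le0$.

*Proof:* Propositions 1 and 2 give sufficiency. If $a^\star\ge0$, apply Proposition 3 to a cycle attaining $a^\star$. If $a^\star>0$, apply Proposition 4 to such a cycle with $p_i=(s-a_i)^2$. In both cases, give the remaining clusters any controllable second-order models with the required spectral abscissas. ∎

**Remark 1.** When the agent models are unrestricted, the criterion of [1] thus extends to time-invariant protocols exactly for acyclic quotient graphs. In Propositions 3 and 4 every cluster is internally complete, so requiring a spanning tree inside each cluster does not help. Proposition 3 with $a_i=0$ concerns double integrators that differ only in their state coordinates. Proposition 4 needs no common eigenvalue among the clusters.

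**Remark 2.** The restriction to the measurement (2) matters. If neighbors may also exchange controller states, in the spirit of [5], one can use $u_l=-F_i\xi_l$ and

$$\dot\xi_l=A_i\xi_l+B_iu_l+\delta\Big(\sum_kw_{lk}(\xi_k-\xi_l)-z_l\Big),$$

with $A_i-B_iF_i$ Hurwitz. The intra-cluster differences of $x_l-\xi_l$ are governed by $\mathbf A-\delta\hat{\mathcal L}\otimes I_n$. Under cluster spanning trees this is Hurwitz for large $\delta$, and group consensus follows. The next section removes the obstruction without such a communication channel.

## IV. Achieving Group Consensus by Periodic Gains

A *pulse* consists of a row $c\in\mathbb R^{1\times n}$ and vectors $b_i\in\mathrm{im}\,B_i$ with $cb_i=1$ for $i=1,\dots,N$. Its gains are $K_i=B_i^+b_ic$, and its projections are $\Pi_i=I-b_ic$. Since all clusters use the same row $c$, a strong pulse will act on the errors as the decoupled projections $\Pi_i$, whatever the graph. We first show that such projections, separated by free motion, can stabilize all clusters together.

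**Lemma 4.** There are finitely many pulses and waiting times $h_1,\dots,h_\kappa>0$ such that every matrix

$$\Phi_i=e^{A_ih_\kappa}\Pi_i^{(\kappa)}\cdots e^{A_ih_1}\Pi_i^{(1)}$$

has spectral radius less than one.

*Proof:* Let $\mathcal K_i$ be the controllable subspace of $(A_i,B_i)$. It is invariant under all factors of $\Phi_i$. On $\mathbb R^n/\mathcal K_i$ the projections act as the identity, so $\Phi_i$ acts as $e^{A_i(h_1+\dots+h_\kappa)}$. By stabilizability, this induced map has spectral radius less than one.

It therefore suffices to arrange $\Phi_i\mathcal K_i=0$ for all $i$. By invariance of $\mathcal K_i$, we may construct one sequence for each $i$ and concatenate them.

Fix $i$, and write $A=A_i$ and $\mathcal K=\mathcal K_i$. Choose nonzero vectors $\bar b_j\in\mathrm{im}\,B_j$, and let

$$\mathcal O_j=\mathrm{span}\{e^{At}\bar b_j:t\in\mathbb R\},\qquad j=1,\dots,N.$$

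Call a subspace $\mathcal Z\subset\mathcal K$ *admissible* if $\mathcal Z=\mathcal K$ or $\mathcal Z$ contains no $\mathcal O_j$. The zero subspace is admissible, and the empty sequence annihilates it.

Suppose the $i$th product of some sequence annihilates an admissible $\mathcal Z\ne\mathcal K$. Choose $h>0$ and $b\in\mathrm{im}\,B_i$ such that

1. $e^{Ah}b\notin\mathcal Z$, and $e^{Ah}\bar b_j\notin\mathcal Z$ for all $j$;
2. $e^{Ah}b\notin\mathcal Z+\mathcal O_j$ whenever $\dim(\mathcal Z+\mathcal O_j)=\dim\mathcal Z+1<\dim\mathcal K$.

Almost every pair $(h,b)$ has these properties. Indeed, the vectors involved are analytic in $(h,b)$, the vectors $e^{Ah}b$ span $\mathcal K$, and the vectors $e^{Ah}\bar b_j$ span $\mathcal O_j$.

By 1), there is a row $c$ that vanishes on $e^{-Ah}\mathcal Z$ and satisfies $cb=1$ and $c\bar b_j\ne0$ for all $j$. Define a pulse by $b_i=b$ and $b_j=\bar b_j/(c\bar b_j)$ for $j\ne i$. Place this pulse and the waiting time $h$ before the given sequence. The map $e^{Ah}\Pi_i$ sends $b$ to zero and $e^{-Ah}\mathcal Z$ onto $\mathcal Z$. Hence the new product annihilates

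$$\mathcal Z'=e^{-Ah}\big(\mathcal Z+\mathrm{span}\{e^{Ah}b\}\big)\subset\mathcal K,$$

which has dimension $\dim\mathcal Z+1$.

If $\mathcal Z'\ne\mathcal K$ contained some $\mathcal O_j$, then $e^{Ah}\mathcal O_j=\mathcal O_j$ would give $\mathcal Z+\mathrm{span}\{e^{Ah}b\}=\mathcal Z+\mathcal O_j$. This contradicts 2). So $\mathcal Z'$ is admissible, and induction reaches $\mathcal K$. ∎

**Theorem 2.** For any stabilizable agent models (1), there are piecewise constant periodic gains $K_i(t)$, depending only on these models, with the following property. For every graph that satisfies Assumption 1 and contains cluster spanning trees, there is $\delta_0$ such that $u_l=\delta K_i(t)z_l$ achieves group consensus exponentially for all $\delta\ge\delta_0$.

Consequently, a graph satisfying Assumption 1 allows group consensus by periodic protocols for all stabilizable agents if and only if it contains cluster spanning trees.

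*Proof:* Take the sequence of Lemma 4. In each period, apply every pulse for a time $\tau$ and use zero gain during the waiting times.

Let $\Phi_i(\tau)$ be obtained from $\Phi_i$ by replacing each projection $\Pi_i$ with $e^{\tau\Pi_iA_i}\Pi_i$. Since $\Phi_i(\tau)\to\Phi_i$ as $\tau\to0$, we can fix $\tau>0$ so that every $\Phi_i(\tau)$ has spectral radius less than one. The gains are now fixed, and no graph has been used.

Consider a graph as in the statement and a single pulse. Put

$$\mathbf b=blkdg\{I\otimes b_i\},\qquad\mathbf c=I\otimes c,\qquad\mathbf\Pi=I-\mathbf b\mathbf c .$$

Then $\mathbf c\mathbf b=I$, and (3) becomes $\dot e=(\mathbf A-\delta\mathbf b\hat{\mathcal L}\mathbf c)e$. With $y=\mathbf ce$ and $\xi=\mathbf\Pi e$, we have $e=\xi+\mathbf by$ and

$$\dot y=-\delta\hat{\mathcal L}y+\mathbf c\mathbf Ae,\qquad\dot\xi=\mathbf\Pi\mathbf A\xi+\mathbf\Pi\mathbf A\mathbf by .$$

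By Lemma 2, the $\delta$-term contributes nonpositively to the derivative of $\|\xi\|^2+y^TPy$. Thus $\|e(t)\|\le C\|e(0)\|$ on $[0,\tau]$, uniformly in $\delta$. Variation of constants then gives

$$\|y(t)\|\le C'\big(e^{-\gamma\delta t}+1/\delta\big)\|e(0)\|$$

for some $C',\gamma>0$ independent of $\delta$. Hence $y(\tau)$ and $\int_0^\tau\|y\|\,dt$ tend to zero as $\delta\to\infty$. The transition matrix of the pulse therefore tends to $e^{\tau\mathbf\Pi\mathbf A}\mathbf\Pi$.

It follows that the transition matrix over one period tends to $blkdg\{I\otimes\Phi_i(\tau)\}$. Its spectral radius is less than one for all large $\delta$, which proves the first claim.

For necessity we argue as in [1], using identical agents with a non-Hurwitz matrix $A$. Suppose no node reaches all of $\mathcal C_i$. Take a maximal reachable set containing some $l\in\mathcal C_i$. It misses some $k\in\mathcal C_i$. By [16], there is $y\in\ker\mathcal L$ that is positive on this set and zero outside it. For every $x_0$, the trajectory $x(t)=y\otimes e^{At}x_0$ gives $z\equiv0$ and so solves the closed loop. But $x_l-x_k=y_le^{At}x_0$ does not tend to zero for suitable $x_0$. ∎

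**Remark 3.** Theorem 2 keeps the separation in the design of [1]: the gain depends only on the agents, and the graph enters only through $\delta$. Together with Theorem 1, it gives a strict hierarchy. Constant gains are adequate when $a^\star<0$, controller memory is needed when $a^\star=0$, and time variation is needed when $a^\star>0$.

## V. An Exact Threshold for Time-Invariant Protocols

Theorem 1 concerns all networks with a given quotient. For an individual network, one might hope for an algebraic test like the eigenvalue count in [1]. This section shows that none exists in general.

### A. A Family of Two-Cluster Networks

Consider two clusters of four agents, with

$$A_1=A_2=\begin{bmatrix}s_1&0\\0&s_2\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}1\\-1\end{bmatrix}, \tag{10}$$

where $0<s_1<s_2$. For $\rho\in(0,1)$, let

$$\mathcal L=\begin{bmatrix}I&-I\\-W&I\end{bmatrix},\qquad W=\rho\begin{bmatrix}0&1&0&0\\1&0&0&0\\0&0&1&0\\0&0&1&0\end{bmatrix}+\frac{1-\rho}4\mathbf 1\mathbf 1^T. \tag{11}$$

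This graph is strongly connected and satisfies Assumption 1. Define

$$\mathsf K(m)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-m\sin^2\vartheta}},\qquad \omega(\rho)=\frac{\mathsf K\big(\frac{1+\rho}2\big)}{\mathsf K\big(\frac{1-\rho}2\big)} .$$

We use two classical facts about the modular function $\lambda$ [17], [18]. It is a universal covering of $\mathbb C\setminus\{0,1\}$ by the upper half-plane. It maps the positive imaginary axis homeomorphically onto $(0,1)$, with $\lambda\big(\mathrm j\,\mathsf K(1-m)/\mathsf K(m)\big)=m$, where $\mathrm j=\sqrt{-1}$.

**Theorem 3.** A dynamic protocol achieves group consensus for (10)–(11) if and only if

$$\frac{s_1+s_2}{2\sqrt{s_1s_2}}>\omega(\rho). \tag{12}$$

The set of parameters $(s_1,s_2,\rho)$ for which such a protocol exists is not semialgebraic.

*Proof:* *Step 1: Reduction to interpolation.* Put $p=(s-s_1)(s-s_2)$. Then $(sI-A_i)^{-1}B_i=v_i/p$, where

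$$v_1=(s-s_2,\ s-s_1)^T,\qquad v_2=(s-s_2,\ s_1-s)^T .$$

Write $K_i=\kappa_i/d_i$ as before, and put $f_{ij}=\kappa_iv_j$ and $X_i=d_ip+f_{ii}$. The map induced by $W$ on $\mathbb R^4/\mathrm{span}\{\mathbf 1\}$ has eigenvalues $0,\rho,-\rho$. Choose $E_1=E_2$ to diagonalize it. By Lemma 1, group consensus is equivalent to the three polynomials

$$X_1X_2-\theta f_{12}f_{21},\qquad\theta\in\{0,\rho,-\rho\}, \tag{13}$$

being Hurwitz.

We claim that this can be achieved if and only if there are strictly proper $g_1,g_2\in RH_\infty$ with

$$g_i(s_1)=1,\qquad g_i(s_2)=-1,\qquad g_1g_2\ne\pm1/\rho\ \text{ on }\bar{\mathbb C}_+ . \tag{14}$$

If the polynomials (13) are Hurwitz, take $g_1=f_{12}/X_1$ and $g_2=f_{21}/X_2$. These satisfy (14) because $v_2(s_1)=v_1(s_1)$ and $v_2(s_2)=-v_1(s_2)$.

Conversely, given (14), put $t=1-p/(s+1)^2$ and

$$K_i=\frac{(s+1)^2}2\left(\frac{t+g_i}{s-s_2},\ \ (-1)^{i-1}\frac{t-g_i}{s-s_1}\right).$$

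The singularities at $s_1$ and $s_2$ are removable, and $t\pm g_i$ is strictly proper. So $K_i\in RH_\infty$ and $d_i$ is Hurwitz. Substitution gives $X_i=d_i(s+1)^2$, and (13) becomes $d_1d_2(s+1)^4(1-\theta g_1g_2)$. This has no zeros in $\bar{\mathbb C}_+$, proving the claim.

*Step 2: Passage to the disc.* Use the variable $\zeta=(\sqrt{s_1s_2}-s)/(\sqrt{s_1s_2}+s)$. It maps $\mathbb C_+$ onto the unit disc $\mathbb D$ and sends $s_1,s_2,\infty$ to $r,-r,-1$, where

$$r=\frac{\sqrt{s_2}-\sqrt{s_1}}{\sqrt{s_2}+\sqrt{s_1}} .$$

The function

$$\Psi(\zeta)=\frac1\rho\Big(1-2\lambda\Big(\mathrm j\,\frac{1+\zeta}{1-\zeta}\Big)\Big)$$

is a covering of $\mathbb C\setminus\{\pm1/\rho\}$ by $\mathbb D$. It maps $(-1,1)$ homeomorphically onto $(-1/\rho,1/\rho)$. Also $\Psi(0)=0$ and $\Psi(b)=1$, where $b=(\omega-1)/(\omega+1)\in(0,1)$. Since $(1+r^2)/(1-r^2)$ equals the left side of (12), condition (12) is equivalent to $b<r^2$.

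*Step 3: Necessity.* Under (14), $\varphi=g_1g_2$ is holomorphic and omits $\pm1/\rho$ on a disc slightly larger than $\mathbb D$. It satisfies $\varphi(\pm r)=1$. Since $g_1$ changes sign, $\varphi(x)=0$ for some $x\in(-r,r)$.

Lift $\varphi=\Psi\circ\psi$ with $\psi(x)=0$. Then $\max_{\bar{\mathbb D}}|\psi|<1$. On $[-r,r]$ the function $\varphi$ is real and stays in $(-1/\rho,1/\rho)$. Uniqueness of path lifting therefore gives $\psi(\pm r)=b$.

The function $(\psi-b)/(1-b\psi)$ has maximum modulus less than one on $\bar{\mathbb D}$ and vanishes at $\pm r$. Divide it by the Blaschke product $(\zeta^2-r^2)/(1-r^2\zeta^2)$ and evaluate at $x$. The maximum principle gives

$$b<\frac{r^2-x^2}{1-r^2x^2}\le r^2 .$$

*Step 4: Sufficiency.* Suppose $b<r^2$. For $\eta>0$, let $w=(1-\zeta^2)/(1+\eta-\zeta^2)$. Then $|w|\le1$ on $\bar{\mathbb D}$, because $\mathrm{Re}(1-\zeta^2)\ge0$ there. For small $\eta$, the number $c=b/(r^2w(r)^2)$ is less than one. Hence

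$$\varphi_0=\Psi(c\,\zeta^2w^2)$$

is holomorphic near $\bar{\mathbb D}$, omits $\pm1/\rho$, and equals $1$ at $\pm r$. It has the form $\zeta^2(1-\zeta^2)^2y(\zeta)$, where $y$ is even, has real Taylor coefficients, and is holomorphic near $\bar{\mathbb D}$.

Replace $y$ by a Taylor polynomial, rescaled to keep its value at $r$. For a sufficiently high degree, this gives an even real polynomial $\varphi$ that still omits $\pm1/\rho$ on $\bar{\mathbb D}$. Put

$$g_1=\frac{\zeta(1-\zeta^2)}{r(1-r^2)},\qquad g_2=\frac{\varphi}{g_1}.$$

Both are odd real polynomials in $\zeta$ that equal $1$ at $r$ and vanish at $-1$. As functions of $s$, they are strictly proper elements of $RH_\infty$ satisfying (14).

*Step 5: The solvable set is not semialgebraic.* By (12), $\omega(\rho)$ is the infimum of $(s_1+s_2)/(2\sqrt{s_1s_2})$ over the solvable parameters with that $\rho$. If the solvable set were semialgebraic, then $\omega$ would be semialgebraic by the Tarski–Seidenberg theorem. An unbounded semialgebraic function grows like a positive power of $1/(1-\rho)$ as $\rho\to1$ [19]. However, $\omega(\rho)\sim\pi^{-1}\log\frac1{1-\rho}$. ∎

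**Remark 4.** Finite combinations of rank conditions, eigenvalue inequalities, Riccati equations and linear matrix inequalities with semialgebraic data define semialgebraic sets. No such criterion can therefore characterize group consensusability of nonidentical agents by dynamic protocols. Solvability with controllers of a fixed order is also a semialgebraic condition. Hence the required order is unbounded even within the family (10)–(11). This parallels the result of [11] for simultaneous stabilization.

### B. Numerical Example

Let $\rho=1/2$. Then $\omega\approx2.1565/1.6858\approx1.279$, and (12) reads $s_2/s_1>4.31\ldots$. Thus a dynamic protocol exists for $A_i=\mathrm{diag}(1,5)$. None exists for $A_i=\mathrm{diag}(1,4)$, or for any positive multiple of this matrix, however small. In all these cases a periodic gain succeeds by Theorem 2. If $B_2$ is replaced by $B_1$, a constant gain succeeds by [1].

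## VI. Conclusions

We have determined when cluster spanning trees guarantee group consensus of nonidentical linear agents under common influence, relative measurements, and one controller per cluster. For time-invariant protocols, the answer is given by the sign of a single quantity $a^\star$ attached to the cycles of the quotient graph. With periodic gains and strong coupling, cluster spanning trees always suffice.

The necessity statements in Theorem 1 are worst-case statements. A particular network with $a^\star>0$ may still admit a dynamic protocol, and Theorem 3 shows that the boundary can be transcendental. The periodic design requires a common clock and may use large gains. Removing the clock, and combining the design with a prescribed separation of the cluster states, remain open.

## Appendix: Proof of Lemma 2

Let $\mathcal M=\ker E$ be the space of vectors that are constant on each cluster. Call a subspace of $\mathbb R^L$ *graded* if it is invariant under the $N$ coordinate projections onto the clusters. Let $\mathcal Y\subset\mathcal X$ be graded $\mathcal L$-invariant subspaces. Call $\mathcal X/\mathcal Y$ *dissipative* if it has an inner product in which the $N$ cluster components are orthogonal and $\langle x,\mathcal Lx\rangle>0$ for $x\ne0$. The lemma asserts that $\mathbb R^L/\mathcal M$ is dissipative.

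If $\mathcal Y\subset\mathcal X'\subset\mathcal X$ and both $\mathcal X/\mathcal X'$ and $\mathcal X'/\mathcal Y$ are dissipative, then so is $\mathcal X/\mathcal Y$. Indeed, the induced operator is block triangular with respect to a graded complement. It suffices to multiply one of the two inner products by a large constant.

List the strongly connected components $\mathcal S_1,\dots,\mathcal S_m$ of $\mathcal G$ in topological order, with all components that have no incoming edge first. Let $\mathcal X_r$ consist of the vectors vanishing on $\mathcal S_1\cup\dots\cup\mathcal S_{r-1}$. These subspaces are graded and invariant, with $\mathcal X_1=\mathbb R^L$ and $\mathcal X_{m+1}=0$. It is enough to show that each factor

$$(\mathcal X_r+\mathcal M)/(\mathcal X_{r+1}+\mathcal M)\cong\mathbb R^{\mathcal S_r}/\mathcal Z_r$$

is dissipative. Here $\mathcal Z_r$ is the restriction of $\mathcal X_r\cap\mathcal M$ to $\mathcal S_r$, and $\mathcal L$ acts through its principal submatrix $\mathcal L_r$ on $\mathcal S_r$.

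Let $\pi$ be a positive left null vector of the Laplacian of the subgraph induced on $\mathcal S_r$. Put $\gamma_l=\sum_{k\notin\mathcal S_r}w_{lk}$. In the inner product weighted by $\pi$,

$$\langle x,\mathcal L_rx\rangle_\pi=\frac12\sum_{l,k\in\mathcal S_r}\pi_lw_{lk}(x_l-x_k)^2+\sum_{l\in\mathcal S_r}\pi_l\gamma_lx_l^2 .$$

For $x\ne0$ this is positive, unless $\mathcal S_r$ has no incoming edge and $x$ is constant.

Suppose $\mathcal S_r$ has no incoming edge. Then neither have $\mathcal S_1,\dots,\mathcal S_{r-1}$. No node reaches two such components, so by the cluster spanning tree condition, no cluster meeting $\mathcal S_r$ meets an earlier component. The indicator of the union of the clusters meeting $\mathcal S_r$ thus lies in $\mathcal X_r\cap\mathcal M$. Hence $\mathbf 1\in\mathcal Z_r$.

In every case, the quadratic form is therefore positive definite on the $\pi$-orthogonal complement of $\mathcal Z_r$. This complement is graded. Identifying it with $\mathbb R^{\mathcal S_r}/\mathcal Z_r$ gives the required inner product. ∎
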